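# A midpoint law for tuning parameter selection in penalized likelihood forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract** For independent data, cross-validation and the generalized information criterion consistently estimate the optimal tuning parameter of a penalized likelihood (Ueki and Fueda, *Annals of the Institute of Statistical Mathematics*, *62*, 413–438, 2010). This paper asks what they estimate when the data form a time series. For smooth models of fixed dimension and geometrically mixing stationary data, the tuning parameter that is second-order optimal for forecasting is exactly halfway between the targets of leave-one-out and two-sided block cross-validation. The three values differ even in a correctly specified Gaussian autoregression. We characterize the local deletion schemes that always find the midpoint; deleting on one side only is one of them. For ridge regression of Gaussian linear processes with dimension proportional to the sample size, one-sided deletion asymptotically minimizes the realized forecast error over a compact range of penalties. An explicitly solved vector autoregression shows that both usual schemes can incur a non-vanishing loss.

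**Keywords** Block cross-validation · Generalized information criterion · Maximum penalized likelihood method · Ridge regression · Same-realization prediction · Vector autoregression

## 1 Introduction

Penalization is a standard way of stabilizing a fitted time series model, and its benefit depends on the tuning parameter. For independent observations, Ueki and Fueda (2010) showed that the optimal tuning parameter tends to an explicit constant. They proved that cross-validation (CV; Stone 1974), the generalized information criterion (GIC; Konishi and Kitagawa 1996) and a direct plug-in method all estimate it consistently.

Two kinds of advice exist for dependent data. Burman et al. (1994) recommended deleting the neighbors on both sides of each validation point. Burman and Nolan (1992) and Bergmeir et al. (2018) justified ordinary CV when the prediction errors are martingale differences. There are also two possible goals: predicting an independent copy of the series, or forecasting the observed series. Ing and Wei (2005) showed that the AIC is asymptotically efficient for the second goal, as it is for the first, in infinite-order autoregressions. Hsu et al. (2019) expanded the forecast error of misspecified regressions to order $n^{-1}$. From this work one might expect neither distinction to matter in a correct model. However, the optimal tuning parameter is determined at order $n^{-2}$, and there both distinctions matter.

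For high-dimensional ridge regression, Patil et al. (2021) proved that leave-one-out CV is uniformly consistent with independent observations. The closest work on dependent data is that of Atanasov et al. (2024). They showed that generalized CV fails for correlated samples, corrected it when noise and covariates have matching correlations, and computed the risk at correlated test points. Their noise is independent of the covariates, which excludes autoregressions. Ballarin (2021) compared validation schemes for ridge autoregressions by simulation.

This paper gives two sets of results. In fixed dimension, under smoothness, moment and mixing conditions, we prove that

$$\lambda_{\rm next}=\tfrac12(\lambda_{\rm iid}+\lambda_{\rm new}).$$

Here $\lambda_{\rm next}$ is second-order optimal for forecasting, $\lambda_{\rm iid}$ is the target of leave-one-out CV and the GIC, and $\lambda_{\rm new}$ is the target of two-sided block CV. Neither a correct model nor time reversibility is needed. In proportional dimension, for ridge regression of Gaussian linear processes, we prove that one-sided deletion gives asymptotically optimal tuning and that the other two schemes need not.

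The idea of a one-sided gap is not ours: it resembles the embargo of López de Prado (2018). The principle that validation should reproduce the dependence in the prediction task is developed by Rabinowicz and Rosset (2022). Our contributions are the midpoint law, the characterization of consistent schemes, and the optimality and failure theorems.

Section 2 fixes the setting. Section 3 derives the optimal tuning parameters, and Sect. 4 finds the limits of those selected by the GIC and CV. Section 5 treats forecast errors in high dimension. Proofs are in the Appendix.

## 2 Maximum penalized likelihood estimator for time series

Let $(X_t)$ be a strictly stationary sequence, of which $X_1,\dots,X_n$ are observed. Let $\ell_t(\theta)=\log f(X_t;\theta)$, with $\theta\in\Theta\subset\mathbb R^p$. Typically $X_t$ consists of a response and some of its lags, and $f$ is a conditional density. With a penalty $k$, the maximum penalized likelihood estimator is

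$$\hat\theta_\lambda=\operatorname*{argmax}_{\theta\in\Theta}\Big\{\sum_{t=1}^n\ell_t(\theta)-\lambda k(\theta)\Big\}.\tag{1}$$

Write $\hat\theta$ for the unpenalized estimator. Let $\eta(\theta)=E\ell_t(\theta)$ have maximizer $\theta_0$. Primes denote derivatives in $\theta$, evaluated at $\theta_0$ unless an argument is shown. Put

$$J=-\eta'',\qquad q=J^{-1}k',\qquad a=q^TJq,\qquad B=k''+\sum_iq_i\frac{\partial\eta''}{\partial\theta_i}.$$

As in Ueki and Fueda (2010), we assume $k'\ne0$, so that $a>0$.

## 3 Optimal tuning parameter for forecasting

For smooth functions $g$ and $\tilde g$ on $\Theta$, define

$$\langle g,\tilde g\rangle=g'^TJ^{-1}BJ^{-1}\tilde g'+q^Tg''J^{-1}\tilde g'+q^T\tilde g''J^{-1}g',\qquad c_j=E\langle\ell_0,\ell_j\rangle.\tag{2}$$

The constant $c_0$ is the quantity $b(\theta_0)$ of Ueki and Fueda. Since $E\ell_t'=0$, each $c_j$ is a sum of covariances at lag $j$, and so decays geometrically under our assumptions.

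**Theorem 1** *Suppose that (A1)–(A3) in the Appendix hold. Fix $h\in\{1,2,\dots,\infty\}$, and read $\ell_{n+\infty}$ as $\eta$. Then, uniformly for $\lambda$ in bounded sets,*

$$E\{\ell_{n+h}(\hat\theta_\lambda)-\ell_{n+h}(\hat\theta)\}=-\frac{a\lambda^2-2b_h\lambda}{2n^2}+o(n^{-2}),\qquad b_h=\sum_{j=-\infty}^{h-1}c_j.\tag{3}$$

The leading term is largest at $b_h/a$. We write

$$\lambda_{\rm iid}=c_0/a,\qquad\lambda_{\rm next}=b_1/a,\qquad\lambda_{\rm new}=b_\infty/a.$$

The first would be optimal if the $X_t$ were independent. The second is optimal for the next observation, and the third for an independent copy.

The form (2) is symmetric. Indeed, Lemma 1 identifies it as the mixed derivative in $(w,\tilde w)$, at zero, of the penalty evaluated at the maximizer of $\eta+wg+\tilde w\tilde g$. Thus training on $X_s$ affects the value of penalization for predicting $X_t$ exactly as it does with the roles exchanged. Consequently $c_j=c_{-j}$, even for an irreversible process, and

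$$\lambda_{\rm next}=\tfrac12(\lambda_{\rm iid}+\lambda_{\rm new}).\tag{4}$$

By (3) and (4), the values $\lambda_{\rm iid}$ and $\lambda_{\rm new}$ give the same leading forecasting gain, $a\lambda_{\rm iid}\lambda_{\rm new}/(2n^2)$. If their signs differ, both are worse than no penalty.

If the conditional model is correct, the scores are martingale differences. This removes two of the three terms of $c_j$ but leaves

$$c_j=q^TE(\ell_j''J^{-1}\ell_0'),\qquad j\ge1.\tag{5}$$

Such a correlation between an innovation and later information also produces the familiar bias of autoregressive estimators (Shaman and Stine 1988).

### 3.1 Examples

*Example 1* Let $\ell_t=-(X_t-\theta)^2/2$ and $k=\theta^2/2$. Then $c_j$ is the autocovariance of $X_t$. The forecasting optimum is the average of the variance and the long-run variance, divided by $\theta_0^2$.

*Example 2* Let $Y_t=\rho Y_{t-1}+\varepsilon_t$ in $\mathbb R^N$, with independent standard normal innovations and $0<\rho<1$. We fit a full coefficient matrix $A$, using $\ell_t=-|Y_t-AY_{t-1}|^2/2$ and $k=\|A\|_F^2/2$. The model is correct, and

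$$J^{-1}=(1-\rho^2)I,\qquad a=N\rho^2(1-\rho^2),\qquad c_0=N^2(1-\rho^2).$$

For $j\ge1$, the vector $Y_{j-1}$ equals $\rho^{j-1}\varepsilon_0+\rho^jY_{-1}$ plus an independent centered term. Hence (5) gives

$$c_j=-\rho(1-\rho^2)^2E\{(Y_{j-1}^T\varepsilon_0)(Y_{-1}^TY_{j-1})\}=-N(N+1)(1-\rho^2)\rho^{2j}.\tag{6}$$

Therefore $\lambda_{\rm iid}$, $\lambda_{\rm next}$ and $\lambda_{\rm new}$ equal

$$\frac N{\rho^2}-\nu\,\frac{N+1}{1-\rho^2}\qquad\text{for }\nu=0,1,2,\tag{7}$$

respectively. For $N=1$ and $\rho=1/2$, they are $4$, $4/3$ and $-4/3$.

## 4 Limits of the tuning parameters selected by the GIC and CV

A *local deletion scheme* assigns to each $t\le n$ a nonrandom set $D_t\subset\{1,\dots,n\}$ with $t\in D_t\subset[t-m,t+m]$. We require that $1\le m\le n^{1/4}$ and that the limits

$$w_j=\lim_{n\to\infty}n^{-1}\#\{t:t+j\in D_t\}$$

exist. The main cases are as follows, with $m\to\infty$ and intervals truncated to the sample.

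| Scheme | $D_t$ | Weights |
|---|---|---|
| Leave-one-out | $\{t\}$ | $w_j=0$ for $j\neq0$ |
| One-sided | $[t,t+m]$ | $w_j=1$ for $j\ge0$, and $0$ otherwise |
| Two-sided | $[t-m,t+m]$ | $w_j=1$ for all $j$ |

Let $\hat\theta_\lambda^{(-D)}$ be the estimator (1) with the terms in $D$ omitted. Put $\psi_s=\ell_s-\lambda k/n$ and $\hat R=-n^{-1}\sum_s\psi_s''(\hat\theta_\lambda)$. Define

$$\mathrm{CV}_D(\lambda)=-\sum_t\ell_t(\hat\theta_\lambda^{(-D_t)}),$$

$$\mathrm{GIC}_D(\lambda)=-2\sum_t\ell_t(\hat\theta_\lambda)+\frac2n\sum_t\sum_{s\in D_t}\ell_t'(\hat\theta_\lambda)^T\hat R^{-1}\psi_s'(\hat\theta_\lambda).$$

For $D_t=\{t\}$ these are the usual CV and GIC. The second criterion needs only one fit for each $\lambda$.

**Theorem 2** *Suppose that (A1)–(A3) hold. For any local deletion scheme and any fixed compact interval $\mathcal I$, the minimizers of $\mathrm{CV}_D$ and $\mathrm{GIC}_D$ over $\mathcal I$ converge in probability to the point of $\mathcal I$ nearest to*

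$$\lambda_D=a^{-1}\sum_{j\in\mathbb Z}w_jc_j.$$

The three schemes in the table therefore have the targets $\lambda_{\rm iid}$, $\lambda_{\rm next}$ and $\lambda_{\rm new}$. The empirical direct plug-in method also converges to $\lambda_{\rm iid}$, by the ergodic theorem.

**Corollary 1** *For a local deletion scheme, the following are equivalent:*

1. *$\lambda_D=\lambda_{\rm next}$ whenever (A1)–(A3) hold.*
2. *$\lambda_D=\lambda_{\rm next}$ in Example 2 with $N=1$, for all $0<\rho<1$.*
3. *$w_j+w_{-j}=1$ for every $j\ge1$.*

In particular, deleting the recent past and keeping the immediate future is also consistent for the forecasting optimum. Contiguous folds of growing length have $w_j=1$ and fail the condition. Splitting each such fold in two by fair coin tosses gives $w_j=1/2$ for $j\ne0$, which satisfies it.

## 5 Behavior of the forecast error in high dimension

Theorem 2 concerns the selected values. It does not rank the resulting forecasts, because in fixed dimension the randomness of a selector also affects the risk at order $n^{-2}$ (see Ju et al. 2025). We now rank the forecasts themselves in a regime where tuning has a first-order effect.

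Let $X_t=(U_t,Y_t)$ consist of regressors $U_t$ and responses $Y_t\in\mathbb R^N$. We assume the following, with constants $K$ and $0<\delta<1$ that do not depend on $n$.

**(H)** $X_t=\sum_{j\ge0}\Psi_j\varepsilon_{t-j}$, where the $\varepsilon_t$ are independent standard normal vectors and $\|\Psi_j\|_{\rm op}\le K\delta^j$. The dimensions of $X_t$ and $\varepsilon_t$ are at most $Kn$, and $N\ge n/K$.

The regressors may be lagged responses, and the linear model need not be correct. Let $\hat A_\tau$ minimize

$$\sum_{t=1}^n|Y_t-AU_t|^2+N\tau\|A\|_F^2,$$

so that $\lambda=N\tau$. The parameter $\tau$ ranges over a fixed interval $\mathcal T=[\tau_-,\tau_+]\subset(0,\infty)$. The realized forecast error and the CV criteria are

$$\mathrm{FE}(\tau)=\frac{|Y_{n+1}-\hat A_\tau U_{n+1}|^2}N,\qquad \mathrm{CV}_\nu(\tau)=\frac1{nN}\sum_t|Y_t-\hat A_\tau^{(-D_t)}U_t|^2.$$

Here $\nu=0,1,2$ denotes leave-one-out, one-sided and two-sided deletion. In this section the gap need only satisfy $m\to\infty$ and $m/n\to0$. Let $\hat\tau_\nu$ minimize $\mathrm{CV}_\nu$ over $\mathcal T$.

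**Theorem 3** *Under (H), there is a constant $C=C(K,\delta,\mathcal T)$ such that*

$$\sup_{\tau\in\mathcal T}E|\mathrm{CV}_1(\tau)-\mathrm{FE}(\tau)|\le C\big(\delta^m+\sqrt{m/n}\big).$$

*Moreover, $\sup_{\mathcal T}|\mathrm{CV}_1-\mathrm{FE}|\to0$ and $\mathrm{FE}(\hat\tau_1)-\min_{\mathcal T}\mathrm{FE}\to0$ in probability.*

For the other two schemes, we solve Example 2 when $N/n\to\gamma\in(0,\infty)$. For $0<u<\rho$, put

$$\kappa=\frac u{(\rho-u)(1-\rho u)},\qquad d=\frac{(\rho-u)(1-\rho u)}{\rho(1-u^2)},\qquad\mu=\frac d\gamma.\tag{8}$$

For each $\tau>0$, exactly one $u$ satisfies $\tau=\kappa(1-\mu)$. With this $u$, let

$$\chi=\frac{d\mu\{(1-\mu u^2)^2+u^2(1-\mu)^2\}}{1-u^2-d\mu(1+u^2)}.\tag{9}$$

**Theorem 4** *In Example 2, let $N/n\to\gamma\in(0,\infty)$. Then $\mathrm{CV}_\nu\to R_\nu$ and $\mathrm{FE}\to R_1$ in probability, uniformly on $\mathcal T$, where*

$$R_2=1+\frac{(\rho-\mu u)^2+\chi}{1-\rho^2},\qquad R_1=1+\frac{u^2(1-\mu)^2+\chi}{1-u^2},$$

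$$R_0=\frac u{\rho(1-d)^2}\Big\{R_1-\frac\chi{\mu(1-u^2)}\Big\}.$$

Define

$$\Delta_\nu=\min\{R_1(\tau):\tau\text{ minimizes }R_\nu\text{ on }\mathcal T\}-\min_{\mathcal T}R_1.$$

By uniform convergence, $\mathrm{FE}(\hat\tau_\nu)\ge\mathrm{FE}(\hat\tau_1)+\Delta_\nu+o_p(1)$. Thus $\Delta_\nu$ is a loss that persists as $n\to\infty$.

**Corollary 2** *In the setting of Theorem 4, fix $\rho$ and $\mathcal T$.*

*(i) Let $\tau_\nu=\rho^{-2}-\nu/(1-\rho^2)$, and let $\bar\tau_\nu$ be the nearest point of $\mathcal T$. As $\gamma\to0$,*

$$\Delta_\nu=\gamma^2\rho^2(1-\rho^2)\{(\bar\tau_\nu-\tau_1)^2-(\bar\tau_1-\tau_1)^2\}+o(\gamma^2).$$

*In particular, if $\tau_-<\rho^{-2}\le\tau_+$, then $\Delta_0>0$ for all sufficiently small $\gamma$.*

*(ii) Suppose that $\tau_-<1$ and that $\tau_+$ exceeds a constant depending only on $\rho$. For all sufficiently large $\gamma$, we have $\min_{\mathcal T}R_1<1/(1-\tau_-^2)$, whereas $R_1>1+\rho^2/16$ at every minimizer of $R_2$.*

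If $\mathcal T$ contains $\tau_0$ and $\tau_2$, both usual schemes lose $\gamma^2\rho^2/(1-\rho^2)$ to leading order. The values $\tau_\nu$ agree with (7), divided by $N$, for large $N$, although the two derivations are independent. In (ii), the error due to the innovation alone is 1. Taking $\tau_-$ small shows that the excess error of two-sided CV can be an arbitrarily large multiple of that of one-sided CV.

## 6 Concluding remarks

Martingale difference errors do not make ordinary CV consistent for the optimal forecasting penalty, and a two-sided gap applies exactly twice the required correction. A one-sided gap, or the corresponding version of the GIC, applies the right amount.

The exact midpoint law is a fixed-dimensional statement. In the model of Theorem 4 it reappears as $\gamma\to0$. All selection results concern compact search intervals. Unit roots, nonsmooth penalties and schemes with a fixed number of folds are not covered.

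## Appendix A: Proofs

### Assumptions

**(A1)** The sequence $(X_t)$ is strictly stationary, and its $\beta$-mixing coefficients decay geometrically.

**(A2)** The set $\Theta$ is a closed ball of fixed dimension. The functions $\ell_t$ and $k$ are $C^4$ near $\Theta$. The suprema over $\Theta$ of $|\ell_t|$ and of its derivatives up to order four have moments of all orders.

**(A3)** The maximizer $\theta_0$ of $\eta$ is unique and interior, $J$ is positive definite, and $k'\ne0$.

Example 2 satisfies these conditions for fixed $N$. We use the standard covariance inequality and Berbee's coupling lemma for mixing sequences (Doukhan 1994).

### Preparations

Let $\|g\|$ denote the $C^3$ norm on $\Theta$. By (A3), there is $\zeta_0>0$ with the following property. If $\|F-\eta\|\le\zeta\le\zeta_0$, then $F$ has a unique maximizer $\theta_F=\theta_0+O(\zeta)$, which is interior, and $R_F=-F''(\theta_F)=J+O(\zeta)$ is uniformly positive definite. Define

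$$Q_F=R_F^{-1}k'(\theta_F),\qquad\Phi(F,g)=g'(\theta_F)^TQ_F.$$

Set $\Phi(F,g)=0$ when $\|F-\eta\|>\zeta_0$. Then $\Phi$ is linear in $g$, $|\Phi(F,g)|\le C\|g\|$, and $\Phi(F,F)=0$.

**Lemma 1** *If $\|F_i-\eta\|\le\zeta\le\zeta_0$ for $i=0,1$, then*

$$|\Phi(F_1,g)-\Phi(F_0,g)-\langle g,F_1-F_0\rangle|\le C\zeta\,\|g\|\,\|F_1-F_0\|.$$

*Proof* Let $\tilde g=F_1-F_0$ and $F=F_0+w\tilde g$ for $0\le w\le1$. Differentiate $F'(\theta_F)=0$ and $R_FQ_F=k'(\theta_F)$ in $w$. With all derivatives evaluated at $\theta_F$, this gives

$$\dot\theta=R_F^{-1}\tilde g',\qquad\dot Q=R_F^{-1}\Big[\Big\{k''+\sum_iQ_{F,i}\,\partial_iF''\Big\}\dot\theta+\tilde g''Q_F\Big].$$

The derivative of $\Phi(F,g)$ is $Q_F^Tg''\dot\theta+g'^T\dot Q$. Replacing $\theta_F$, $R_F$, $Q_F$ and the matrix in braces by $\theta_0$, $J$, $q$ and $B$ turns this into $\langle g,\tilde g\rangle$, with error $O(\zeta\|g\|\|\tilde g\|)$. Integrate over $w$. ∎

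Fix $\Lambda$ and consider $|\lambda|\le\Lambda$. Put

$$L=\frac1n\sum_t\ell_t,\qquad F_\lambda=L-\frac\lambda nk,\qquad F_\lambda^D=F_\lambda-\frac1n\sum_{s\in D}\ell_s.$$

Let $M=1+\max_t\|\ell_t\|$, the maximum being over the sample and, where relevant, $t=n+h$. For $m\le n^{1/4}$, put

$$\zeta=\|L-\eta\|+\{\Lambda\|k\|+(2m+1)M\}/n.$$

This bounds $\|F_\lambda^D-\eta\|$ whenever $|D|\le2m+1$.

By (A2), every $L^r$ norm of $M$ is $O(n^\epsilon)$ for every $\epsilon>0$. Centered stationary variables with geometric mixing satisfy $\|\sum_{t\le n}\xi_t\|_{L^r}\le C_r\sqrt n\,\|\xi_1\|_{L^{2r}}$ for $r>2$ (Yokoyama 1980). Apply this to the derivatives of $\ell_t-\eta$ up to order four, and use Sobolev's inequality with $r>p$. It follows that every $L^r$ norm of $\zeta$ is $O(n^{-1/2})$.

In particular, $P(\zeta>\zeta_0)$ decays faster than any power of $n$. All terms in the proof of Theorem 1 are bounded by polynomials in $n$ and $M$, so this event is negligible in their expectations. We work on its complement, where implicit differentiation gives

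$$\frac{\mathrm d}{\mathrm d\lambda}\,g(\hat\theta_\lambda^{(-D)})=-\frac1n\Phi(F_\lambda^D,g).\tag{10}$$

### Proof of Theorem 1

First consider $\eta=F_\lambda+\lambda k/n-(L-\eta)$. We have $\Phi(F_\lambda,k)=a+O(\zeta)$. Applying Lemma 1 to the pair $\eta,F_\lambda$ with $g=L-\eta$ yields

$$\Phi(F_\lambda,\eta)=\frac{a\lambda}n-q^TL'-\langle L-\eta,L-\eta\rangle+O(\zeta^3+\zeta/n).$$

Now $EL'=0$. Also $\langle\eta,\eta\rangle=0$, so $E\langle\ell_s-\eta,\ell_t-\eta\rangle=c_{t-s}$. Hence

$$nE\Phi(F_\lambda,\eta)=a\lambda-\sum_{j\in\mathbb Z}c_j+o(1).\tag{11}$$

For finite $h$, let $g=\ell_{n+h}-\eta$, $m=\lfloor n^{1/4}\rfloor$ and $D=\{n-m+1,\dots,n\}$. Lemma 1 gives

$$n\Phi(F_\lambda,g)=n\Phi(F_\lambda^D,g)+\sum_{s\in D}\langle g,\ell_s\rangle+O(m\zeta M^2).$$

The function $F_\lambda^D$ depends only on $X_1,\dots,X_{n-m}$. If $X_{n+h}$ were independent of these variables, $\Phi(F_\lambda^D,g)$ would have mean zero. Berbee's lemma provides such an independent copy, equal to $X_{n+h}$ except with probability at most $\beta(m)$. By the Cauchy–Schwarz inequality, the first term on the right therefore has expectation $O\{n\beta(m)^{1/2}\}=o(1)$. The remainder also has expectation $o(1)$. Thus

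$$nE\Phi(F_\lambda,g)=\sum_{j\ge h}c_j+o(1).\tag{12}$$

Both (11) and (12) are uniform in $|\lambda|\le\Lambda$. Their sum is $a\lambda-b_h+o(1)$. Integrating (10) from $0$ to $\lambda$ proves (3). ∎

### Proof of Theorem 2

Let $S_n=n^{-1}\sum_t\sum_{s\in D_t}\langle\ell_t,\ell_s\rangle$. Dominated convergence gives $ES_n\to\sum_jw_jc_j$.

For a given lag $j$, the variables $\langle\ell_t,\ell_{t+j}\rangle$ have bounded moments. Their covariances decay geometrically once the separation exceeds $|j|$. The part of $S_n$ with $s-t=j$ therefore has variance at most $C(1+|j|)/n$. Summing standard deviations gives $O(m^{3/2}n^{-1/2})=o(1)$. Hence $S_n\to a\lambda_D$ in probability.

Next,

$$\sum_t\Phi(F_\lambda,\ell_t)=\lambda\Phi(F_\lambda,k)=a\lambda+O(\zeta).$$

By (10) and Lemma 1,

$$n\frac{\mathrm d\,\mathrm{CV}_D}{\mathrm d\lambda}=\sum_t\Phi(F_\lambda^{D_t},\ell_t)=a\lambda-S_n+O(m\zeta M^2).$$

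For the GIC, the derivatives of $\hat\theta_\lambda$ and $\hat R$ with respect to $\lambda/n$ are $-q+O(\zeta)$ and $B+O(\zeta)$. The product rule gives

$$n\frac{\mathrm d}{\mathrm d\lambda}\big\{\ell_t'(\hat\theta_\lambda)^T\hat R^{-1}\psi_s'(\hat\theta_\lambda)\big\}=-\langle\ell_t,\ell_s\rangle-q^T\ell_t'+O(\zeta M^2).$$

Therefore

$$\frac n2\frac{\mathrm d\,\mathrm{GIC}_D}{\mathrm d\lambda}=a\lambda-S_n-\frac1n\sum_t|D_t|\,q^T\ell_t'+O(m\zeta M^2).$$

The extra sum has mean zero and variance $O(m^2/n)$. Both rescaled derivatives thus converge to $a(\lambda-\lambda_D)$ in probability, uniformly on $\mathcal I$. Since $a>0$, the assertion follows. ∎

### Proof of Corollary 1

Since $w_0=1$ and $c_j=c_{-j}$,

$$a(\lambda_D-\lambda_{\rm next})=\sum_{j\ge1}(w_j+w_{-j}-1)c_j.$$

Thus statement 3 implies statement 1, which implies statement 2. Under statement 2, Eq. (6) shows that the power series $\sum_{j\ge1}(w_j+w_{-j}-1)\rho^{2j}$ vanishes on $(0,1)$. All its coefficients are then zero. ∎

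### Proof of Theorem 3

Let $Z=N^{-1/2}(X_1,\dots,X_{n+1})$, with row blocks $\mathsf U$ and $\mathsf Y$. By (H), $Z$ is a sum over $j$ of $N^{-1/2}\Psi_j$ times a standard Gaussian matrix with dimensions $O(n)$. Hence $\|Z\|_{\rm op}$ has bounded moments of every order. We write $\mathcal K$ for a bound of the form $C(1+\|Z\|_{\rm op})^C$.

Let $e(t,I)$ be the squared error at time $t$, divided by $N$, after training on a set $I$ not containing $t$. The dual form of ridge regression gives $e(t,I)=|\mathsf Yv|^2$, where

$$v_t=1,\qquad v_I=-(\mathsf U_I^T\mathsf U_I+\tau)^{-1}\mathsf U_I^T\mathsf U_t,$$

and the other entries vanish. Equivalently, $v$ minimizes $|v|_*^2=|\mathsf Uv|^2+\tau|v|^2$ among vectors supported on $I\cup\{t\}$ with $v_t=1$.

These formulas bound $|v|$, $e$, $|\partial e/\partial\tau|$ and $\|\nabla_Ze\|_F$ by $\mathcal K$. The covariance operator of $Z$ has norm at most $(\sum_j\|\Psi_j\|_{\rm op})^2/N$. The Gaussian Poincaré inequality yields

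$$\operatorname{var}e(t,I)\le C/n.\tag{13}$$

If a set $D$ is removed from $I$, the new minimizer is the $|\cdot|_*$-projection of $v$ onto the smaller affine space. That space contains the vector obtained by setting $v_D$ to zero. Hence

$$|e(t,I\setminus D)-e(t,I)|\le\mathcal K|v_D|.\tag{14}$$

Now take $I=\{1,\dots,n\}$, and let $v$ correspond to $e(n+1,I)=\mathrm{FE}$. For $t\le n-m$, put

$$\tilde D_t=\{n-t-m+1,\dots,n-t+1\}.$$

Each index belongs to at most $m+1$ of these sets. By (14) and the Cauchy–Schwarz inequality,

$$\frac1n\sum_{t\le n-m}E|e(n+1,I\setminus\tilde D_t)-\mathrm{FE}|\le C\sqrt{m/n}.\tag{15}$$

The variables $e(n+1,I\setminus\tilde D_t)$ and $e(t,I\setminus D_t)$ are the same function of two stretches of the process. One stretch has length $t$ and ends at the target, and the other has length $n-t-m$. In each case the stretches are more than $m$ steps apart.

In the later stretch, replace all innovations up to the end of the earlier stretch by independent copies. The expected squared Frobenius norm of the change in $Z$ is at most

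$$\frac2N\sum_{i>m}\sum_{j\ge i}\|\Psi_j\|_F^2\le C\delta^{2m}.$$

After this replacement the stretches are independent, so the two errors have the same distribution. The gradient bound gives

$$|Ee(n+1,I\setminus\tilde D_t)-Ee(t,I\setminus D_t)|\le C\delta^m.\tag{16}$$

The last $m$ validation points contribute $O(m/n)$ to the mean of $\mathrm{CV}_1$. Combining (13), (15) and (16) proves the stated bound. The bound on $\partial e/\partial\tau$ and a finite grid give uniform convergence, which implies the last assertion. ∎

### Proof of Theorem 4

We use the following case of Theorem 1 of Rubio and Mestre (2011). Let $W=N^{-1}\sum_{i\le N}z_iz_i^T$, where the $z_i$ are independent $N(0,\Sigma)$ vectors of dimension proportional to $N$, and $\|\Sigma\|_{\rm op}$ is bounded. Let $\Omega$ be deterministic and symmetric, with eigenvalues in a compact subset of $(0,\infty)$. Then, for deterministic $\Xi$ of bounded trace norm,

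$$\operatorname{tr}\Xi\{(W+\Omega)^{-1}-(x\Sigma+\Omega)^{-1}\}\to0\tag{17}$$

in probability, where $x>0$ solves

$$x^{-1}=1+N^{-1}\operatorname{tr}\Sigma(x\Sigma+\Omega)^{-1}.\tag{18}$$

Write $\int$ for the average over $\omega\in[-\pi,\pi]$. Put $\varphi=|1-\rho e^{i\omega}|^{-2}$ and $P=(1-u^2)|1-ue^{i\omega}|^{-2}$. Direct calculation from (8) gives

$$\frac\varphi{\varphi+\kappa}=dP,\quad\int P=1,\quad\int P\cos\omega=u,\quad\int P^2=\frac{1+u^2}{1-u^2},\quad\int P^2\cos\omega=\frac{2u}{1-u^2}.\tag{19}$$

The equation for $u$ therefore reads $\tau/\kappa+\gamma^{-1}\int\varphi/(\varphi+\kappa)=1$. Its left side decreases from $\infty$ to $0$ in $\kappa$, and $u\mapsto\kappa$ is increasing onto $(0,\infty)$. This proves existence and uniqueness.

Let $z_i$ have entries $Y_{s-1,i}$ for $1\le s\le n+1$. Its covariance $\Sigma$ is Toeplitz with symbol $\varphi$. Fix $\nu$ and $\tau$, and take any sequence $t$ with $t\to\infty$ and $n-t\to\infty$. Put $I=\{1,\dots,n\}\setminus D_t$. We shall show that $Ee(t,I)\to R_\nu$.

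Normalized traces of products and inverses of the Toeplitz matrices below converge to the integrals of their symbols (Gray 2006). Removing $o(n)$ indices does not alter these limits. In particular, for $\Omega=\tau$ times the identity, (18) gives $\tau/x\to\kappa$.

*Step 1: removing one coordinate series.* Let $\Pi$ move entry $s$ of a vector to position $s+1$. With $v$ as in the previous proof, exchangeability gives $Ee(t,I)=E(z_1^T\Pi v)^2$.

Let $\tilde W$ and $\tilde v$ be computed without $z_1$. Let $G=(\tilde W_{II}+\tau)^{-1}$, padded with zeros. The normal equations give $v-\tilde v=-N^{-1}Gz_1(z_1^Tv)$. Hence

$$z_1^T\Pi v=z_1^T(\Pi-\alpha)\tilde v,\qquad\alpha=\frac{z_1^T\Pi Gz_1/N}{1+z_1^TGz_1/N}.$$

Given $G$, both normalized quadratic forms have variance $O(1/n)$. By (17)–(19),

$$\alpha\to\gamma^{-1}\int\frac{\varphi\cos\omega}{\varphi+\kappa}=\mu u$$

in probability. All the variables involved have bounded moments, and $\tilde v$ is independent of $z_1$. Consequently

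$$Ee(t,I)=E\,\tilde v^TH\tilde v+o(1),\qquad H=(\Pi-\mu u)^T\Sigma(\Pi-\mu u).\tag{20}$$

On the first $n$ coordinates, $H$ is Toeplitz with symbol $\varphi\sigma$, where $\sigma=|e^{i\omega}-\mu u|^2$.

*Step 2: the quadratic form.* Restrict all matrices to $I\cup\{t\}$. For small $|\xi|$, define

$$g_n(\xi)=\min_{v_t=1}v^T(\tilde W+\tau+\xi H)v=1/\{(\tilde W+\tau+\xi H)^{-1}\}_{tt}.$$

This function is concave, and its derivative at zero is $\tilde v^TH\tilde v$. By (17), $g_n(\xi)-\bar g_n(\xi)\to0$ in probability. Here $\bar g_n$ has $x(\xi)\Sigma$ in place of $\tilde W$, and $x(\xi)$ solves (18) with $\Omega=\tau+\xi H$.

Put $\bar G=x(x\Sigma+\Omega)^{-1}$. Differentiating (18) gives

$$\frac{\mathrm dx}{\mathrm d\xi}=\frac{N^{-1}\operatorname{tr}(\Sigma\bar GH\bar G)}{1-N^{-1}\operatorname{tr}\{(\Sigma\bar G)^2\}}.$$

The eigenvalues of $\Sigma\bar G$ lie in $[0,1]$. The denominator is therefore at least $1-N^{-1}\operatorname{tr}\Sigma\bar G=x$, which is bounded away from zero. So $\bar g_n$ has uniformly bounded second derivatives near zero. Bounding the derivative of the concave function $g_n$ by difference quotients, we obtain

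$$\tilde v^TH\tilde v=\bar v^T\Big(H+\frac{\mathrm dx}{\mathrm d\xi}(0)\,\Sigma\Big)\bar v+o_p(1),\tag{21}$$

where $\bar v$ attains $\bar g_n(0)$. By (19), the derivative of $x$ at zero converges to the solution of

$$\chi=d\mu\int P^2(\sigma+\chi),\tag{22}$$

which is (9).

*Step 3: the limiting filter.* Recenter $\bar v$ at $t$, and identify a sequence $(v_j)$ with $\sum_jv_je^{ij\omega}$. Let $v_\nu$ minimize $\int|v|^2(\varphi+\kappa)$ among sequences whose entry at zero is 1. The free entries are all $j\ne0$ for $\nu=0$, all $j<0$ for $\nu=1$, and none for $\nu=2$.

The vectors $\bar v$ are bounded in $\ell^2$, and every weak limit is feasible for this problem. Conversely, the restriction of $v_\nu$ to the available indices is feasible for the finite problem and converges to $v_\nu$. The minimum values therefore converge, and strong convexity gives $\bar v\to v_\nu$ in $\ell^2$. By (20) and (21),

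$$Ee(t,I)\to\int|v_\nu|^2\varphi\,(\sigma+\chi).\tag{23}$$

The orthogonality conditions identify the three minimizers as

$$\frac{1-dP}{1-d},\qquad\frac{1-\rho e^{-i\omega}}{1-ue^{-i\omega}},\qquad1.$$

The corresponding functions $|v_\nu|^2\varphi$ are

$$\frac{\kappa dP(1-dP)}{(1-d)^2},\qquad\frac P{1-u^2},\qquad\varphi.$$

Using (19), (22) and $\kappa d=u/\{\rho(1-u^2)\}$, we find that (23) equals $R_\nu$.

The sequence $t$ was arbitrary and the expectations are bounded, so $E\,\mathrm{CV}_\nu\to R_\nu$. Equation (13) and the bound on $\partial e/\partial\tau$ give uniform convergence in probability. The assertion for FE follows from Theorem 3. ∎

### Proof of Corollary 2

(i) Put $y=1-\mu$ and $\beta=\rho^2/(1-\rho^2)$. Since $0<\mu<1$, we have $d=\gamma(1-y)<\gamma$. Equation (8) then gives, uniformly on $\mathcal T$,

$$u=\rho-\rho d+O(d^2),\qquad y=\tau/\kappa=\gamma(1-\rho^2)\tau+O(\gamma^2).$$

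Each $R_\nu$ is a smooth function of $(d,y)$ near the origin, with expansion

$$R_\nu=1+d+C_\nu d^2+\beta y^2+(2\nu\beta-1)dy+O(\gamma^3),$$

where $C_\nu$ depends only on $\rho$. Substitution gives

$$R_\nu(\tau)=\tilde C_\nu(\gamma)+\gamma^2\rho^2(1-\rho^2)(\tau-\tau_\nu)^2+O(\gamma^3),$$

with $\tilde C_\nu(\gamma)$ free of $\tau$. All minimizers of $R_\nu$ thus tend to $\bar\tau_\nu$. Evaluating $R_1$ at them gives the formula. If $\tau_-<\tau_0\le\tau_+$, then $\bar\tau_1<\bar\tau_0$, so the coefficient for $\nu=0$ is positive.

(ii) As $\gamma\to\infty$, we have $\mu\to0$ and $\kappa\to\tau$ uniformly on $\mathcal T$. Evaluate $u$ and $d$ at $\kappa=\tau$. Then, uniformly on $\mathcal T$,

$$R_1\to\frac1{1-u^2},\qquad\gamma\{(1-\rho^2)R_2-1\}\to d\Big(d\,\frac{1+u^2}{1-u^2}-2\rho u\Big).$$

Since $u<\tau$ by (8), taking $\tau=\tau_-$ proves the first claim.

The second limit is negative for large $\tau$, because $d\to0$ and $u\to\rho$. If $\tau_+$ is that large, the limit is negative at each of its minimizers, so $d<2\rho u$ there. With $z=u/\rho$, we have $d\ge(1-z)^2$ and $2\rho u\le2z$. Hence $z>2-\sqrt3>1/4$, and $1/(1-u^2)>1+\rho^2/16$ at all these minimizers. Uniform convergence proves the second claim. ∎
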